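# A polynomial-time approximation scheme for density level detection at high levels: well-conditioned ellipsoids and Gaussian halfspaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Density level detection; Artificial samples; Minimum volume set; Hinge loss; Iterative technique

## Abstract

Classification methods for density level detection (DLD) compare the data with artificial points drawn from a reference measure. To resolve the level $\rho$, their empirical risk needs order $\rho$ such points, and $\rho$ is typically exponential in the dimension. We remove this obstacle in two settings by letting the data decide where the points are drawn. The settings are ellipsoids of aspect ratio at most $\beta$ under Lebesgue measure, and halfspaces under Gaussian measure with $\rho\ge7$. For fixed $\beta,k,\varepsilon$ and an arbitrary distribution on $\mathbb R^d$, we compute a piecewise polynomial detector whose excess mass is at least that of every union of $k$ such sets, minus $\varepsilon$. In the real number model the cost is polynomial in $d$. It is independent of $\rho$ in the first setting and polynomial in $\ln\ln\rho$ in the second. In particular, the volume of the best well-conditioned ellipsoid can be matched with factor $1$ at a loss of $\varepsilon$ in probability. The earlier polynomial-time guarantees known to us lose a factor $\exp(\tilde O(\sqrt d))$ already for balls.

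## 1. Introduction

Steinwart, Hush and Scovel [1] turned density level detection (DLD) into a classification problem, in which the data are separated from an artificial sample of the reference measure. Learning rates for this method were obtained from covering numbers in [2,3]. Chen, Zhou, Tang, Tang and Pan [4] replaced covering numbers by Rademacher averages in order to reach inputs of any dimension. These analyses treat the level as a constant. In high dimension the relevant level is exponentially large, and we ask whether detection is then still feasible.

We begin with the setting. Let $\mu$ be a known $\sigma$-finite measure, let $Q$ be an unknown distribution, and let $\rho>0$. A detector is a set $G$ whose complement is declared anomalous. If $dQ=h\,d\mu$, its error is $S(G)=\mu(G\Delta\{h>\rho\})$. The risk

$$\mathcal R(G)=Q(G^c)+\rho\mu(G)$$

makes sense for every $Q$. The quantity $1-\mathcal R$ is the excess mass [5]. When $\mu$ is a probability measure, $\mathcal R/(1+\rho)$ is the misclassification risk of [1]. If $h$ exists, then

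$$\mathcal R(G)-\mathcal R(\{h>\rho\})=\int_{G\Delta\{h>\rho\}}|h-\rho|\,d\mu. \tag{1}$$

The empty set has risk $1$, and any better set has measure less than $1/\rho$. A meaningful guarantee therefore has to control $\mathcal R$ or $\rho S$.

Let $T^+=\{x_i\}_{i=1}^n$ be drawn independently from $Q$. The classifier of [1] also draws $T^-=\{x_j'\}_{j=1}^m$ from a probability measure $\mu$, and minimizes a regularized multiple of

$$\frac1n\sum_{i=1}^n(1-f(x_i))_++\frac\rho m\sum_{j=1}^m(1+f(x_j'))_+. \tag{2}$$

The bound in [4] suggests taking $m$ comparable to $n$. However, $T^-$ misses a given set of measure $2/\rho$ with probability at least $1-2m/\rho$, although accepting that set is worse than rejecting everything. So (2) resolves the level only when $m$ is at least of order $\rho$. If $\mu=N(0,I_d)$ and $Q$ is obtained by shifting every coordinate by one, the median of $h$ under $Q$ is already $e^{d/2}$. Generating the artificial points near the data is a familiar heuristic remedy [6,7].

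In this paper we give a provable version of that remedy for well-conditioned ellipsoids and for Gaussian halfspaces. It rests on a dichotomy that holds for every data set. We compute a set of negligible reference measure and a short list of Gaussians. Each competing set either has almost all of its data in the negligible set, or is close to a Gaussian on the list. The distance is bounded independently of the dimension and the level. We then draw artificial points around the list and minimize a hinge risk.

Several ingredients come from earlier work.

- Enclosing a rare set in a set of comparable measure, and sampling there, is the densifier idea of [8,9].
- Halving a radius while pruning a list is used in list-decodable estimation [10].
- Turning a weak learner into a tree follows [11].
- The rounding in Lemma 2 adapts the rounding for the noncommutative Grothendieck inequality in [12].
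- Proposition 2 uses the mollification and spectral splitting of [13].
- One-sided polynomial approximation was combined with the hinge loss in [14].

Section 2 states the results and compares them with the literature. Section 3 contains the algorithm and the proofs.

## 2. Error analysis

We first specify the competing detectors. Throughout, $d\ge2$.

**Definition 1.** In setting (E), $\mu$ is Lebesgue measure on $\mathbb R^d$, and a *basic set* is a closed ellipsoid whose longest axis is at most $\beta$ times its shortest. Its center, orientation and size are arbitrary. In setting (H), $\mu=N(0,I_d)$, a basic set is a closed halfspace, and we put $\beta=1$. In both settings $\mathcal C_k$ is the class of unions of at most $k$ basic sets.

To pass from $\mathcal R$ to $S$ we use the noise condition of [1], written in the units of the level.

**Definition 2.** The density $h$ has *normalized $\rho$-exponent* $q\in(0,\infty)$ with constant $c_0$ if

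$$\rho\,\mu(|h-\rho|\le t\rho)\le c_0t^q\qquad\text{for }0<t\le1/2.$$

The *cost* of an algorithm is the sum of its number of data points, its number of artificial points and its running time. We work in the real number model and disregard rounding errors. Eigendecompositions, explicit convex programs, and measuring or sampling an ellipsoid or a Gaussian halfspace count as polynomial-time operations.

Our main result is the following.

**Theorem 1.** *Consider (E) or (H), let $Q$ be any distribution on $\mathbb R^d$, and let $0<\varepsilon,\delta<1$. Each of the tasks (a) and (b) can be performed with confidence $1-\delta$ at cost at most*

$$d^{\,\mathrm{poly}(\beta k/\varepsilon)}\,\big(\ell\ln(3/\delta)\big)^{O(1)}.$$

*In (E), $\ell=1$. In (H), we assume $V\le1/7$ in (a) and $\rho\ge7$ in (b), and $\ell$ equals $1+\ln\ln(1/V)$ and $1+\ln\ln\rho$ respectively.*

*(a) Given $V>0$, compute a set $\hat G$ such that*

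$$\mu(\hat G)\le V,\qquad Q(\hat G)\ge\sup\{Q(C):C\in\mathcal C_k,\ \mu(C)\le V\}-\varepsilon .$$

*(b) Given $\rho>0$, compute a set $\hat G$ such that*

$$\mathcal R(\hat G)\le\inf_{C\in\mathcal C_k}\mathcal R(C)+\varepsilon .$$

*If moreover $Q$ has a density with normalized $\rho$-exponent $q$ and constant $c_0$, and $\{h>\rho\}\in\mathcal C_k$ up to a null set, then the set in (b) satisfies*

$$\rho S(\hat G)\le(c_0+2)\,\varepsilon^{q/(q+1)}.$$

If a factor independent of $d$ and $V$ may be lost in the measure, the exponent of $d$ becomes an absolute constant. One set then serves all competitors at once.

**Theorem 2.** *Under the assumptions of Theorem 1(a), there is $P=\mathrm{poly}(\beta/\varepsilon)$ with the following property. At cost $e^P(d\ell\ln(3/\delta))^{O(1)}$ one can compute a set $\hat G$ with $\mu(\hat G)\le e^PV$ such that, with confidence $1-\delta$,*

$$Q(C\setminus\hat G)\le\varepsilon\qquad\text{for every basic set }C\text{ with }\mu(C)\le V.$$

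Setting (H) extends to inputs in a Hilbert space, as considered in [4]. The next statement covers Wiener measure on $L^2[0,1]$. Reading a coordinate or the norm of an input counts as one operation.

**Corollary 1.** *Let $\mu$ be a centered Gaussian measure on a separable Hilbert space, with known covariance eigenvectors and known eigenvalues $0<\lambda_i\le i^{-r}$, where $r>1$. Let $R\ge1$ and $\rho\ge7$. Take as basic sets the halfspaces $\{\langle e,x\rangle\ge t\}$ with $\|e\|\le R$ and $\int\langle e,x\rangle^2d\mu=1$. Then for every $Q$, task (b) can be performed with confidence $1-\delta$ at cost*

$$(R\ln\rho)^{\mathrm{poly}(k/\varepsilon)}(\ln(3/\delta))^{O(1)},$$

*where the polynomial depends on $r$.*

We now compare these results with earlier ones. Task (a) in setting (E) is the problem behind the minimum volume ellipsoid [15], and task (b) is the problem behind the excess-mass ellipsoid [16]. Their statistical theory is well developed [5,17], but it presupposes a nonconvex optimization over the whole class.

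The best polynomial-time guarantees for arbitrary $Q$ that we know are due to Gao, Shan, Srinivas and Vijayaraghavan. For balls, with a fixed slack in probability, they obtain the volume factor $\exp(\tilde O(\sqrt d))$ [18]. For ellipsoids of aspect ratio $\beta$ they obtain $O(\beta)^{\gamma d}$, while the missed probability is multiplied by $O(1/\gamma)$ [19]. Factors of this size give no control of $\mathcal R$. Theorem 2 removes the dimension from the factor, and Theorem 1 reduces the factor to $1$. On the other hand, the algorithms of [18,19] return a single ellipsoid, and their running time depends better on the remaining parameters.

Exponentially rare sets are also learned in [8,9], under the assumption that $Q$ is $\mu$ conditioned on the target set. List-decodable estimation [10,20] permits arbitrary outliers but imposes moment conditions on the inliers. Here the data are arbitrary both inside and outside the competing set.

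For $\rho=1$ and $h\le2$, detection with one halfspace is agnostic learning under a Gaussian marginal. In that problem, cost $d^{\mathrm{poly}(1/\varepsilon)}$ is sufficient [21], and it is necessary for statistical query algorithms [22]. Theorem 1 attains a cost of the same form at high levels. We do not prove a lower bound there.

Our polynomials have large degree, and we make no claim of practical efficiency. Natural further questions concern ellipsoids of unbounded aspect ratio and halfspaces under general log-concave references.

## 3. Proofs of the main results

Let $Q_n$ be the empirical measure of $T^+$. For symmetric matrices we write $\langle U,Y\rangle=\operatorname{tr}(UY)$, and $\|U\|$ and $\|U\|_F$ denote the operator and Frobenius norms. The letter $P$ denotes a quantity bounded by a fixed polynomial in $\beta$, $k$ and the reciprocals of the accuracy parameters in use. It may change from line to line. It never depends on $d$, $\delta$, the level or the data.

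We first describe the basic sets of one measure $v$ by Gaussian likelihoods. In (H) we assume $v\le1/7$. For $\theta=(a,A)$ with $A\succ0$, let $\varphi_\theta$ be the density of $N(a,A^{-1})$.

- In (E), every $\theta$ is called *admissible*. Rescale the coordinates so that the ball of radius $\sqrt d$ has $\mu$-measure $v$, and put
$$Z_\theta(x)=\tfrac12\big[d+\ln\det A-(x-a)^\top A(x-a)\big].$$
- In (H), $\theta$ is admissible if $A=I$. Let $\bar\Phi$ be the standard normal tail, define $t>1$ by $\bar\Phi(t)=v$, and put
$$Z_\theta(x)=\langle a,x\rangle-\tfrac12(|a|^2+t^2).$$

In both settings $Z_\theta-Z_{\theta'}=\ln(\varphi_\theta/\varphi_{\theta'})$. The basic sets of measure $v$ are the sets $C_\theta=\{Z_\theta\ge0\}$ with $\theta\in\Theta_0$. Here $\Theta_0$ is given by $\det A=1$ and $\|A\|\|A^{-1}\|\le\beta^2$ in (E), and by $|a|=t$ in (H).

Put $K=2\beta^2$, and let $\Theta$ be the set of admissible parameters with $K^{-1}I\preceq A\preceq KI$. On $\Theta_0$ the spectrum of $A$ lies in $[2/K,K/2]$. Define

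$$\operatorname{dist}\big((a,A),(a',A')\big)^2=|a-a'|^2+\|A-A'\|_F^2 .$$

Finally, let $[c,\theta]_u$ be the parameter whose density is proportional to $\varphi_c^{1-u}\varphi_\theta^u$.

**Lemma 1.** *For admissible $\theta$ and $s\ge0$,*

$$\mu(Z_\theta\ge s)\le ve^{-s},\qquad \mu(Z_\theta\ge-s)\le ve^{4s}. \tag{3}$$

*For admissible $c,\theta$ we have $Z_{[c,\theta]_u}=(1-u)Z_c+uZ_\theta+J_u$, where the constant $J_u$ has these properties.*

(i) *$J_u\ge0$ for $0\le u\le1$.*

(ii) *If $c,\theta\in\Theta$, then $J_{1/2}\ge\operatorname{dist}(c,\theta)^2/(16K^2)$.*

(iii) *If $c\in\Theta$, $\theta\in\Theta_0$ and $u=1+K^{-2}$, then $[c,\theta]_u\in\Theta$ and $J_u\ge-K^3\operatorname{dist}(c,\theta)^2$.*

**Proof.** In (E), let $s\in\mathbb R$ and $r=d+\ln\det A-2s$. Then

$$\mu(Z_\theta\ge s)=v\,(r_+/d)^{d/2}(\det A)^{-1/2}\le ve^{(r-d)/2}(\det A)^{-1/2}=ve^{-s}.$$

In (H), the inequality of arithmetic and geometric means gives $\mu(Z_\theta\ge s)\le\bar\Phi(\sqrt{t^2+2s})$ whenever $t^2+2s>0$. The first bound follows because $\bar\Phi(u)e^{u^2/2}$ decreases. The function $\ln\bar\Phi$ is concave, and its slope at $t\ge1$ is at least $-2t$. Hence

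$$\bar\Phi(t-u)\le\bar\Phi(t)e^{2tu}\qquad(u\ge0). \tag{4}$$

Since $\sqrt{t^2-2s}\ge t-2s/t$, this proves the second bound for $2s<t^2$. For $2s\ge t^2$ we have $ve^{4s}\ge\bar\Phi(t)e^{2t^2}\ge\bar\Phi(1)e^2>1$.

Let $c=(a,A)$, $\theta=(a',A')$, $\Delta=a'-a$ and $A_u=(1-u)A+uA'$. We have $J_u=-\ln\int\varphi_c^{1-u}\varphi_\theta^u$, so (i) is Hölder's inequality. Explicitly,

$$2J_u=\ln\det A_u-(1-u)\ln\det A-u\ln\det A'+u(1-u)\,\Delta^\top AA_u^{-1}A'\Delta .$$

In (iii), $K^{-1}I\preceq uA'-K^{-2}A\preceq KI$, so $[c,\theta]_u\in\Theta$. As long as the spectrum of $A_u$ lies in $[1/K,K]$, the second derivative of $-\ln\det A_u$ lies between $K^{-2}$ and $K^2$ times $\|A-A'\|_F^2$. The matrix $AA_u^{-1}A'=(uA^{-1}+(1-u)A'^{-1})^{-1}$ then has norm at most $K^3$, and it dominates $K^{-1}I$ at $u=1/2$. This gives (ii) and (iii). □

The next lemma is a weak learner that needs no assumption on its input. Let

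$$\mathcal K_w=\{U=U^\top:\ \|U\|\le1,\ \|U\|_F^2\le w\}.$$

**Lemma 2.** *Let $(Y_x)_{x\in X}$ be a finite family of symmetric matrices, let $0<\alpha<1$ and put $\kappa=\alpha/100$. In polynomial time one can do one of the following:*

- *find $U\in\mathcal K_w$ with $\langle U,Y_x\rangle\ge\kappa$ for at least $\kappa|X|$ indices;*
- *certify that every $U\in\mathcal K_w$ has $|\langle U,Y_x\rangle|<1$ for all but at most $\alpha|X|$ indices.*

**Proof.** Suppose that some $U_*\in\mathcal K_w$ has $|\langle U_*,Y_x\rangle|\ge1$ for at least $\alpha|X|$ indices. We describe a search that then succeeds. Its failure is the certificate.

Consider the positive semidefinite operators $M=\sum_iA_i\otimes A_i$ on the space of symmetric matrices that satisfy $\sum_iA_i^2\preceq I$ and $\sum_i\|A_i\|_F^2\le w$. Both sums are linear in $M$. Put $q_x(M)=\sum_i\langle A_i,Y_x\rangle^2$, and write $E_x$ for the average over $X$.

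Let $\hat M$ maximize the concave function $E_x\ln(1+q_x(M))$, and put $\hat q_x=q_x(\hat M)$. First order optimality gives

$$E_x\frac{q_x(M)}{1+\hat q_x}\le E_x\frac{\hat q_x}{1+\hat q_x}=:a\qquad\text{for every feasible }M. \tag{5}$$

Take $M=U_*\otimes U_*$. Then $(q_x(M)+\hat q_x)/(1+\hat q_x)\ge1$ on a fraction $\alpha$ of $X$, so $a\ge\alpha/2$.

Write $\hat M=\sum_iA_i\otimes A_i$ with orthogonal $A_i$. Let $U=\sum_i\sigma_iA_i$, where the signs $\sigma_i$ are four-wise independent and come from a sample space of polynomial size. Then $\|U\|_F^2\le w$, and

$$EU^4=\sum_{i,j}\big(A_i^2A_j^2+A_iA_j^2A_i+A_iA_jA_iA_j\big)-2\sum_iA_i^4\preceq3\sum_iA_i^2 .$$

For the third term we used $W^2+(W^\top)^2\preceq WW^\top+W^\top W$ with $W=A_iA_j$.

Split $U=U'+U''$, where $U''$ carries the eigenvalues of modulus greater than $5$. Since $U''^2\preceq U^4/25$, the operator $\frac{25}3E(U''\otimes U'')$ is feasible.

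Put $\xi=\langle U,Y_x\rangle/\sqrt{1+\hat q_x}$, and define $\xi'$ and $\xi''$ likewise. Averaging over $x$ and the signs gives $E\xi^2=a$ and $E\xi^4\le3a$, and (5) gives $E\xi''^2\le3a/25$. From $\min(u,3)\ge u-u^2/12$ we get $E\min(\xi^2,3)\ge3a/4$. The triangle inequality now yields

$$E\min(\xi'^2,3)\ge3a\,(1/2-1/5)^2\ge\alpha/8 .$$

Hence, for some choice of signs, $\langle U',Y_x\rangle^2\ge\alpha/16$ on a fraction at least $\alpha/48$ of $X$. One of the matrices $\pm U'/5$ has the required property, and we find it by trying the whole sample space. □

We now use this learner to raise the likelihood of the data points until no further gain is possible. For admissible $c$, let $\bar c\in\Theta$ be obtained by clipping the eigenvalues of its matrix to $[1/K,K]$.

**Lemma 3.** *Let $0<\alpha,\iota<1$, $w>0$ and $c^0\in\Theta$. Let $X\subset T^+$ satisfy $Z_{c^0}\ge-w$ on $X$. In time $e^P(nd)^{O(1)}$, with $P=\mathrm{poly}(K/(\alpha\iota))$, one can compute a set $\Omega$ of at most $e^P$ admissible parameters with the following property. For every $\theta\in\Theta$, all but at most $\alpha|X|/4$ points $x\in X$ satisfy, for some $c\in\Omega$,*

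$$Z_c(x)\ge\iota w\qquad\text{or}\qquad Z_\theta(x)\le2\iota w-K^{-18}\operatorname{dist}(\bar c,\theta)^2. \tag{6}$$

**Proof.** We apply Lemma 2 with $\alpha/12$ in place of $\alpha$, so $\kappa=\alpha/1200$. For $\iota_2\in(0,1)$ put

$$\eta=\kappa\iota_2/2,\qquad s=\eta^2/12,\qquad\Lambda=K^2/s,\qquad b=2+2\ln\Lambda .$$

Since $b$ is only logarithmic in $1/\iota_2$, we can choose $\iota_2\ge1/P$ with $b\iota_2\le\iota/2$. Define $\iota_1$ by $\Lambda\iota_1^2=\iota/2$.

*The tree.* Each node holds a parameter and a set of points, and the root holds $(c^0,X)$. At a node with parameter $c=(a,A)$, first retire the points with $Z_c\ge\iota w$. For the remaining points put $y=A^{1/2}(x-a)$, and try the following two moves in turn.

1. Apply Lemma 2 with $\mathcal K_1$ to $Y_x=\operatorname{diag}(y)/(\iota_1\sqrt w)$. If it succeeds, the diagonal $e$ of the matrix found has $|e|\le1$, and $\langle e,y\rangle\ge\kappa\iota_1\sqrt w$ on a fraction $\kappa$ of the points. Replace $a$ by $a+\kappa\iota_1\sqrt w\,A^{-1/2}e$. On those points $Z$ increases by at least $\kappa^2\iota_1^2w/2$.

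2. In (E) only, apply Lemma 2 with $\mathcal K_w$ to $Y_x=(I-yy^\top)/(\iota_2w)$. If it returns $U$, put $c'=(a,A^{1/2}(I+\eta U)A^{1/2})$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, a fraction $\kappa$ of the points satisfy
$$Z_{c'}-Z_c\ge\tfrac12\big(\eta\langle U,I-yy^\top\rangle-\eta^2w\big)\ge\eta^2w/2 .$$
Take $[c',c^0]_s$ as the new parameter. We have $Z_c<w$ and $Z_{c^0}\ge-w$. By Lemma 1(i), the gain on those points is therefore still at least $\eta^2w/2-3sw=\eta^2w/4$.

If a move succeeds, the points just described pass to a child with the new parameter. The other points pass to a child with parameter $c$. If no move succeeds, the node is *terminal*. The mixing with $c^0$ ensures that $A\succeq(s/K)I$ at every node.

Each move gains at least $w/P$, so a point moves at most $P$ times. At each depth, a fraction at least $\kappa$ of the points in the nodes being split makes a move. Therefore at most $\alpha|X|/12$ points reach a suitable depth $P$. Stop at that depth, and let $\Omega$ consist of all parameters in the tree. Retired points satisfy the first alternative in (6).

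*Terminal nodes.* Fix a terminal node with parameter $c=(a,A)$, and fix $\theta=(a',A')\in\Theta$. Put $\Delta=a'-a$ and $M=A^{-1/2}A'A^{-1/2}$. The eigenvalues $\lambda_i$ of $M$ are at most $\Lambda$, and

$$Z_\theta-Z_c=\tfrac12\big[\ln\det M-y^\top(M-I)y\big]+\big[\langle A^{-1/2}A'\Delta,y\rangle-\tfrac12\Delta^\top A'\Delta\big]. \tag{7}$$

We have $|A^{-1/2}A'\Delta|^2\le\Lambda\,\Delta^\top A'\Delta$. By the first certificate, outside a fraction $\alpha/12$ of the node, the second bracket is at most

$$\iota_1\sqrt{\Lambda w\,\Delta^\top A'\Delta}-\tfrac12\Delta^\top A'\Delta\le\frac{\iota w}2-\frac{|\Delta|^2}{4K}. \tag{8}$$

In (H), the first bracket vanishes and the proof is complete.

In (E), let $U$ have the eigenvectors of $M$ and the eigenvalues $u_i=\min(\lambda_i,b)-1$. Put $\Gamma=\sum_i(u_i-\ln\lambda_i)$. For $\lambda_i\le b$ the summand is at least $(\lambda_i-1)^2/(2\max(1,\lambda_i))$. For $\lambda_i>b$ it is at least $b-1-\ln\Lambda=b/2$. Hence

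$$\|U\|_F^2\le2b\Gamma,\qquad\sum_i\min\{1,(\lambda_i-1)^2\}\le4\Gamma. \tag{9}$$

The matrix $U/\max(b,\|U\|_F/\sqrt w)$ belongs to $\mathcal K_w$. By the second certificate, outside another fraction $\alpha/12$,

$$\langle U,I-yy^\top\rangle\le\iota_2\big(bw+\sqrt{2bw\Gamma}\big)\le2b\iota_2w+\Gamma/2 .$$

Since $U\preceq M-I$, the first term of (7) is then at most

$$\tfrac12\big[\langle U,I-yy^\top\rangle-\Gamma\big]\le\iota w/2-\Gamma/4. \tag{10}$$

It remains to compare $\Gamma$ with the distance. The matrix $W=(A+A')^{-1}(A'-A)$ is conjugate, through $A'^{1/2}$, to a symmetric matrix with eigenvalues $(\lambda_i-1)/(\lambda_i+1)$. So (9) gives $\|W\|_F\le2K\sqrt\Gamma$. The identity

$$(I+A)^{-1}-(I+A')^{-1}=(I+A)^{-1}(A+A')\,W\,(I+A')^{-1}$$

bounds the Frobenius norm of its left side by $2K(1+K)\sqrt\Gamma$.

The clipped value of $\lambda$ is a $(1+K)^2$-Lipschitz function of $1/(1+\lambda)$. Lipschitz functions act on symmetric matrices with the same constant in Frobenius norm. Thus the clipped matrix $\bar A$ satisfies $\|\bar A-A'\|_F\le16K^4\sqrt\Gamma$. As $K\ge2$, this gives $\Gamma/4\ge K^{-18}\|\bar A-A'\|_F^2$. Together with (8), (10) and $Z_c<\iota w$, we obtain the second alternative in (6). □

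Iterating Lemma 3 over decreasing radii gives the dichotomy described in the introduction. In the next statement, $\ell$ is taken at $V=v$.

**Proposition 1.** *Let $0<\alpha<1$. There are $\tau_*,w_*\le P=\mathrm{poly}(\beta/\alpha)$, depending only on $\beta$ and $\alpha$, with the following property. From any $T^+$ one can compute, in time $e^P(nd\ell)^{O(1)}$, a set $N$ and a list $L\subset\Theta$ with $|L|\le4/\alpha$ such that, writing $B_c=\{Z_c\ge-w_*\}$:*

(i) *$N$ is a union of at most $e^P(d\ell)^2$ sets, each given by one quadratic inequality. Moreover $\mu(N)\le\alpha v$, and $Z_c<w_*$ outside $N$ for all $c\in L$.*

(ii) *If $\theta\in\Theta_0$ and $Q_n(C_\theta\setminus N)\ge\alpha$, then some $c\in L$ satisfies*
$$\operatorname{dist}(c,\theta)\le\tau_*,\qquad Q_n\big(C_\theta\setminus(N\cup B_c)\big)\le\alpha .$$

**Proof.** Put

$$K_1=8K^5,\qquad\sigma^2=\frac1{512K^2K_1},\qquad\iota=\frac{\sigma^2}{2K_1K^{18}}.$$

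The set $N$ only grows. Whenever we run Lemma 3, we add to $N$ all the sets $\{Z_c\ge\iota w\}$ with $c\in\Omega$. Call $\theta\in\Theta_0$ *heavy* if $Q_n(C_\theta\setminus N)\ge\alpha$ for the final $N$.

*Initialization.* In (E), consider the balls of radius $2\beta\sqrt d$ that are centered at data points and have $Q_n$-mass at least $\alpha$. Choose a maximal disjoint family of them. Let $L$ consist of the pairs $(x,I)$, where $x$ runs through their centers. Put $N=\emptyset$ and $\tau_0=6K\sqrt d$. If $\theta$ is heavy, the ball around any data point of $C_\theta$ contains $C_\theta$, and hence meets a chosen ball.

In (H), put $u=\sqrt{2\ln(2/(\alpha v))}$, $L=\{(0,I)\}$, $N=\{|x|\ge\sqrt d+u\}$ and $\tau_0=\sqrt d+2u$. Note that $t\le u$.

In both settings $|L|\le1/\alpha$ and $\mu(N)\le\alpha v/2$. Every heavy $\theta=(a,A)$ is within $\tau_0$ of $L$, and $|x-a|\le\tau_0$ on $C_\theta\setminus N$. Let $\tau_1$ be the least number of the form $2^i\tau_*$, $i\ge0$, that is at least $\tau_0$.

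*Covering.* For $c\in\Theta$ and $\tau\le\tau_1$, the operation $\mathrm{Cover}(c,\tau)$ runs Lemma 3 with root $c$ on each set

$$X_w=\{x\in T^+:-w\le Z_c(x)<-w/2\},\qquad w=2^iK_1\tau^2,\quad i\ge1 .$$

It stops after the first $w$ that exceeds $d\ln K+2K\tau_1^2$. We claim that afterwards every heavy $\theta$ with $\operatorname{dist}(c,\theta)\le\tau$ satisfies

$$Q_n\big((C_\theta\setminus N)\cap\{Z_c<-K_1\tau^2\}\big)\le\alpha/4. \tag{11}$$

On $C_\theta\setminus N$ we have $-Z_c\le Z_\theta-Z_c\le d\ln K+2K\tau_1^2$. So every data point counted in (11) lies in one of the sets $X_w$. Let $\theta'=[c,\theta]_{1+K^{-2}}$. By Lemma 1(iii), $\theta'\in\Theta$, and at such a point

$$Z_{\theta'}\ge\frac w{2K^2}-K^3\tau^2\ge\frac{7w}{16K^2}>2\iota w .$$

The point thus violates both alternatives of (6) for $\theta'$. The sets $X_w$ are disjoint, so summing the exceptional counts proves (11).

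*One stage.* For $\tau=\tau_1,\tau_1/2,\dots,2\tau_*$ we perform three steps.

1. For each $c\in L$, run $\mathrm{Cover}(c,\tau)$. Then run Lemma 3 with root $c$ and $w=K_1\tau^2$ on $T^+\cap\{Z_c\ge-w\}$. The clipped parameters from these last runs are the *candidates*.

2. For each candidate $c$, run $\mathrm{Cover}(c,\sigma\tau)$ and put $F_c=\{Z_c\ge-K_1\sigma^2\tau^2\}$.

3. Scan the candidates. Keep $c$ if it is farther than $\tau/4$ from all candidates kept so far and currently $Q_n(F_c\setminus N)\ge\alpha/2$. On keeping $c$, add to $N$ the sets
$$\{Z_{[c,c']_{1/2}}\ge\tau^2/(512K^2)\}$$
for all previously kept $c'$. The kept candidates form the new list $L$.

By Lemma 1(ii), the set added in step 3 contains $F_c\cap F_{c'}$. A data point therefore counts in the test of at most two kept candidates, and so $|L|\le4/\alpha$.

Suppose that a heavy $\theta$ is within $\tau$ of the old list. By (11) and Lemma 3, some data point of $C_\theta\setminus N$ satisfies the second alternative of (6) in step 1. Since $Z_\theta\ge0$ there, some candidate $c$ has

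$$\operatorname{dist}(c,\theta)^2\le2\iota K^{18}K_1\tau^2=\sigma^2\tau^2 .$$

By (11) for step 2, $Q_n(F_c\setminus N)\ge3\alpha/4$ throughout the scan. Hence $c$ is kept or is within $\tau/4$ of a kept candidate. As $\sigma\le1/4$, the new list has a member within $\tau/2$ of $\theta$.

After the last stage put $w_*=K_1\tau_*^2$. For each $c\in L$, run $\mathrm{Cover}(c,\tau_*)$ and add $\{Z_c\ge w_*\}$ to $N$. Induction and (11) give (ii).

*The measure of $N$.* By (3), one run of Lemma 3 adds measure at most $e^Pve^{-\iota w}$. Sum over the dyadic values of $w$, the candidates and the kept pairs. For $\iota\sigma^2\tau^2\ge1$, the total added at radius $\tau$ is at most $v\exp(P_1-\tau^2/P_1)$, where $P_1=\mathrm{poly}(\beta/\alpha)$ does not depend on $\tau_*$. A polynomially large $\tau_*$ makes the sum over $\tau=2^i\tau_*$ at most $\alpha v/2$.

There are at most $P\ell\ln d$ stages, and at most that many values of $w$ in each covering. This gives the number of sets and the running time. □

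We use two standard facts about generalization.

- Unions of $s$ intersections of $s$ polynomial inequalities of degree at most $j$ on $\mathbb R^d$ form a class of VC dimension $O(s^2(d+1)^j\ln(2s))$ [23].
- On a class of VC dimension $\nu$, a sample of size $O((\nu+\ln(1/\delta))/\zeta^2)$ estimates all probabilities within $\zeta$ with confidence $1-\delta$ [24].

**Proof of Theorem 2.** Apply Proposition 1 with $v=V$ and $\alpha=\varepsilon/2$, and return $\hat G=N\cup\bigcup_{c\in L}B_c$. By (3), $\mu(\hat G)\le e^PV$. Every basic set of measure at most $V$ lies in some $C_\theta$ with $\theta\in\Theta_0$, and $Q_n(C_\theta\setminus\hat G)\le\varepsilon/2$. All possible sets $C_\theta\setminus\hat G$ belong to a class of VC dimension $e^P(d\ell)^{O(1)}$, which proves the theorem. □

We turn to the classification step. Although $B_c$ may be an exponentially rare set, $\mu$ has Gaussian exponential moments on it.

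**Lemma 4.** *Let $c=(a,A)\in L$ and $y=A^{1/2}(x-a)$. Let $H=\langle g,y\rangle+y^\top Uy-\operatorname{tr}U$, where $U$ is symmetric with $\|U\|\le1/8$, and $U=0$ in (H). Then*

$$\int_{B_c}e^H\,d\mu\le2v\exp\big(5w_*+2|g|^2+4\|U\|_F^2\big).$$

**Proof.** We have $\varphi_ce^{2H}=z\varphi_{c'}$ with $c'$ admissible. A Gaussian integration gives $z\le\exp(4|g|^2+8\|U\|_F^2)$. On $B_c$,

$$e^H=\sqrt z\,e^{(Z_{c'}-Z_c)/2}\le\sqrt z\,e^{w_*/2}e^{Z_{c'}/2}.$$

By (3),

$$\int_{B_c}e^{Z_{c'}/2}d\mu\le\mu(B_c)+\int(e^{Z_{c'}/2}-1)_+\,d\mu\le ve^{4w_*}+v.\qquad\square$$

Now fix $V$, and assume without loss of generality that $1/\varepsilon$ is an integer, at least $6$. Apply Proposition 1 with $\alpha=\varepsilon^2/k$ to each of the values $v=i\varepsilon V/k$, $1\le i\le k/\varepsilon$. From now on $N$ denotes the union of the resulting negligible sets, so $\mu(N)\le\varepsilon V$.

Call the resulting sets $B_c$ *containers*. There are at most $P$ of them, and each has measure at most $e^PV$. Let $D$ be their union with $N$ removed. The containers cut $D$ into at most $e^P$ pieces. Let $\mathcal F_j$ be the space of functions on $D$ that are polynomials of degree at most $2j$ on each piece.

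**Proposition 2.** *There is $j\le P$, depending only on $\beta,k,\varepsilon$, with the following property. For every $C\in\mathcal C_k$ with $\mu(C)\le V$, some nonnegative $p\in\mathcal F_j$ satisfies*

$$\int_Dp\,d\mu\le(1+5\varepsilon)V,\qquad\int_D\min(p,1)\,dQ_n\ge Q_n(C\setminus N)-2\varepsilon .$$

**Proof.** Enlarge each basic set in $C$ until its measure lies on the grid. The union then has measure at most $(1+\varepsilon)V$. Discard the sets whose $Q_n$-mass outside $N$ is less than $\alpha$. For each remaining set $C_i=C_{\theta_i}$, Proposition 1 supplies a parameter $c_i$ within $\tau_*$ of $\theta_i$, with container $B_i$. Moreover

$$Q_n\Big(D\cap\bigcup_i(C_i\cap B_i)\Big)\ge Q_n(C\setminus N)-\varepsilon. \tag{12}$$

*Features.* Fix $i$, and let $y$ be the standardized coordinate of $c_i$. By (7),

$$Z_{\theta_i}=Z_{c_i}+g_0+\langle g,y\rangle+y^\top Uy-\operatorname{tr}U,$$

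where $|g_0|$, $|g|$ and $\|U\|_F$ are at most some $P_0\ge1$ that is polynomial in $K\tau_*$. For $g_0$ we use $0\le\lambda-1-\ln\lambda\le(\lambda-1)^2/\lambda$.

Put $\gamma=\varepsilon/(24k)$. For an integer $l\ge1$ put

$$\omega=8l,\qquad r=\lceil(32k\omega P_0/\gamma)^2\rceil,\qquad\eta=(r+1)2^{-l}.$$

Choose $l\le P$ so that $\eta e^{4w_*}\le\varepsilon/k$. Then choose $1\le b\le P$ so that $4re^{5w_*+3-b}\le\varepsilon/k$, and put $\gamma'=\gamma/(4rP_0b)$.

At most $r$ eigenvalues $u_s$ of $U$ exceed $\gamma/(32k\omega)$ in modulus. Let $y_s$, $s\ge1$, be the coordinates of $y$ along their eigenvectors. Define a vector $z^i(x)$ of polynomials of degree at most two by

$$z^i_0=\frac1\gamma\Big(Z_{\theta_i}-\sum_su_sy_s^2\Big),\qquad z^i_s=y_s/\gamma' .$$

On $B_i\setminus N$ we have $|Z_{c_i}|\le w_*$. So on that set, each of $\pm4k\omega z^i_0$ differs by at most $P$ from a function $H$ as in Lemma 4, with $|g|$ and $\|U\|_F$ at most $P$. The features $z_s^i$ with $s\ge1$ are linear in $y$. Therefore

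$$\int_{B_i\setminus N}\Big(e^{4k\omega|z^i_0|}+\sum_{s\ge1}e^{4kr\omega|z^i_s|}\Big)d\mu\le e^PV. \tag{13}$$

*Smoothing.* In the space of the features, let

$$G_i=\Big\{z:\ \gamma z_0+\gamma'^2\sum_su_sz_s^2\ge0\ \text{ or }\ \gamma'\max_{s\ge1}|z_s|\ge b\Big\}.$$

Let $G_i^1$ and $G_i^2$ be its closed neighborhoods of radii $1$ and $2$ in the maximum norm. If $x\in C_i$, then $z^i(x)\in G_i$. If $z^i(x)\in G_i^2$, then either $\max_s|y_s|\ge b-1$ or

$$Z_{\theta_i}(x)\ge-2\gamma-4rP_0b\gamma'=-3\gamma .$$

By Lemma 4 and Markov's inequality, the first event has measure at most $\varepsilon V/k$ within $B_i$. By (3),

$$\mu(-3\gamma\le Z_{\theta_i}<0)\le(e^{12\gamma}-1)V\le\varepsilon V/k .$$

Consider the probability density on $\mathbb R$ proportional to $(\sin(4u)/(4u))^{2l}$. Its Fourier transform is supported in $[-\omega,\omega]$. Before normalization it has mass at most $2\cdot16^{-l}$ outside $[-1,1]$, and at least $0.7^l/2$ on $[-1/4,1/4]$. So it gives probability at most $2^{-l}$ to the complement of $[-1,1]$.

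Let $F_i$ be the convolution of the indicator of $G_i^1$ with this density in each coordinate. Then $0\le F_i\le1$, with $F_i\ge1-\eta$ on $G_i$ and $F_i\le\eta$ outside $G_i^2$.

On a piece of $D$, the index set $\mathcal I=\{i:x\in B_i\}$ is constant. On that piece put

$$F=1-\prod_{i\in\mathcal I}\big(1-F_i(z^i)\big).$$

Then $F\ge1-\varepsilon$ on the set in (12). Since $\eta\,\mu(B_i)\le\varepsilon V/k$, the estimates above give

$$\int_DF\,d\mu\le(1+4\varepsilon)V. \tag{14}$$

*A polynomial majorant.* As a function of $z=(z^i)_{i\in\mathcal I}$, $F$ is bounded by $1$ and has bandwidth $\omega$ in each coordinate. Thus $u\mapsto F(uz)$ has exponential type at most $\omega\|z\|_1$. By Bernstein's inequality, its $j$th derivative is bounded by $(\omega\|z\|_1)^j$.

Let $j$ be even, and let $T$ be the Taylor polynomial of $F$ of degree $j-1$ at the origin. For every $z$,

$$|F-T|\le\frac{(\omega\|z\|_1)^j}{j!}\le E:=\frac1{j!}\sum_{i\in\mathcal I}\Big[(2k\omega z^i_0)^j+\sum_{s\ge1}(2kr\omega z^i_s)^j\Big].$$

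Hence $p=T+E$ belongs to $\mathcal F_j$ and satisfies $F\le p\le F+2E$. Since $|u|^j/j!\le2^{-j}e^{2|u|}$, estimate (13) gives $2\int_DE\,d\mu\le\varepsilon V$ for a suitable even $j\le P$. The proposition follows from (12) and (14). □

All the ingredients for the main theorem are now available.

**Proof of Theorem 1.** It suffices to obtain errors $O(\varepsilon)$. For (a), fix $C\in\mathcal C_k$ with $\mu(C)\le V$ whose probability is within $\varepsilon$ of the supremum. Compute $N$, $D$ and the containers from $T^+$.

*Artificial sample.* Order the containers. Draw $m_0$ points from $\mu$ conditioned on each container $B$ of positive measure, and give each point the weight $\mu(B)/m_0$. Discard the points that lie in $N$ or in an earlier container. Given $T^+$, the resulting measure $\hat\mu$ has expectation $\mu|_D$.

*Hinge minimization.* Let $\hat p\in\mathcal F_j$ solve the linear program

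$$\text{minimize }\int_D(1-p)_+\,dQ_n\qquad\text{subject to }\int_Dp_+\,d\hat\mu\le(1+6\varepsilon)V. \tag{15}$$

With $f=2p-1$, this is a constrained form of (2).

By Markov's inequality, the function $p$ of Proposition 2 is feasible with probability at least $\varepsilon/(1+6\varepsilon)\ge\varepsilon/2$. Suppose that it is feasible. Clip $\hat p$ to $[0,1]$ and round it down to a multiple of $\varepsilon$, obtaining $\bar p$. Since $1-(1-u)_+=\min(u,1)$, optimality gives

$$\int_D\bar p\,dQ_n\ge Q_n(C\setminus N)-3\varepsilon,\qquad\int_D\bar p\,d\hat\mu\le(1+6\varepsilon)V. \tag{16}$$

*Rounding to a set.* For $m_0\ge e^P$, each artificial point has weight at most $\varepsilon V/2$. Their first coordinates are almost surely distinct. We can therefore cut $\mathbb R^d$ into at most $e^P$ slabs, each of $\hat\mu$-mass at most $\varepsilon V$.

Partition $D$ into cells according to the slab and the value of $\bar p$. Sort the cells by decreasing ratio $Q_n/\hat\mu$, with the cells of zero $\hat\mu$-mass first. Let $G'$ be the union of the longest initial segment with $\hat\mu(G')\le(1-2\varepsilon)V$, and put $G=N\cup G'$.

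Either $G'=D$ or $\hat\mu(G')\ge(1-3\varepsilon)V$. By the ordering, $G'$ has the largest $Q_n$-mass among all fractional selections of cells of no greater $\hat\mu$-mass. Compare it with the selection $\bar p\,(1-3\varepsilon)/(1+6\varepsilon)$. In both cases (16) gives

$$Q_n(G)\ge Q_n(N)+(1-9\varepsilon)\int_D\bar p\,dQ_n\ge Q_n(C)-12\varepsilon .$$

Repeat these three steps $\lceil2\varepsilon^{-1}\ln(3/\delta)\rceil$ times with independent artificial samples. Let $\hat G$ be the output of largest $Q_n$-mass. With confidence $1-\delta/3$ it satisfies $Q_n(\hat G)\ge Q_n(C)-12\varepsilon$.

*Generalization.* The set $C$ and all possible sets $G'$ and $G$ are unions of $s$ intersections of $s$ polynomial inequalities of degree at most $2j$, with $s\le e^P(d\ell)^2$. They therefore lie in a fixed class of VC dimension at most $d^P\ell^{O(1)}$. Take $n$ and $m_0$ of the form $d^P\ell^{O(1)}\ln(3/\delta)$.

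With confidence $1-\delta/3$, we have $|Q_n-Q|\le\varepsilon$ on this class. Next condition on $T^+$, and apply the deviation bound with $\zeta=e^{-P}$ in each container and each repetition. With confidence $1-\delta/3$, every repetition then satisfies $\mu(G')\le\hat\mu(G')+\varepsilon V$. Consequently

$$\mu(\hat G)\le\varepsilon V+(1-2\varepsilon)V+\varepsilon V=V,\qquad Q(\hat G)\ge Q(C)-14\varepsilon .$$

The program (15) has size polynomial in $n$, $m_0$ and $\dim\mathcal F_j\le d^P$. This proves (a).

For (b), apply (a) with $V_i=i\varepsilon/\rho$ for $1\le i\le1/\varepsilon$, and with confidence parameter $\delta\varepsilon/2$. Call the outputs $G_i$, and add $G_0=\emptyset$ and $V_0=0$. Estimate all the numbers $Q(G_i)$ within $\varepsilon$ from fresh data. Return the set that maximizes the estimate of $Q(G_i)-\rho V_i$.

A competitor $C$ with $\rho\mu(C)>1$ is worse than $G_0$. For any other competitor, choose $i$ with $\mu(C)\le V_i\le\mu(C)+\varepsilon/\rho$. In both cases we obtain $\mathcal R(\hat G)\le\mathcal R(C)+4\varepsilon$, which proves (b).

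Under the additional assumptions, (b), (1) and Definition 2 give $\rho S(\hat G)\le c_0t^q+\varepsilon/t$ for $0<t\le1/2$. Taking $t=\varepsilon^{1/(q+1)}/2$ completes the proof. □

**Proof of Corollary 1.** Put $t_0=\sqrt{2\ln(k\rho/\varepsilon)}$ and $\gamma=\varepsilon/(8kt_0)$. Let $\Pi$ be the projection onto the first $d\ge2$ eigenvectors, where

$$(1+t_0)\Big(\sum_{i>d}\lambda_i\Big)^{1/2}\le\gamma/R .$$

This holds for some $d$ that is polynomial in $Rk\varepsilon^{-1}\ln\rho$. By Gaussian concentration, the set $N=\{\|x-\Pi x\|>\gamma/R\}$ has measure at most $\varepsilon/\rho$.

Define $\pi(x)\in\mathbb R^d$ as the vector of standardized coordinates of $\Pi x$ if $x\notin N$, and as $(t_0,0,\dots,0)$ if $x\in N$. Apply Theorem 1(b) with $k+1$ halfspaces to the image of $Q$ under $\pi$, and return $\pi^{-1}(\hat G)$.

It suffices to consider a competitor $C=\bigcup_i\{\langle e_i,x\rangle\ge t_i\}$ with $\rho\mu(C)\le1$. Then every $t_i\ge1$. Replacing each $t_i$ by $\min(t_i,t_0)$ adds measure at most $\varepsilon/\rho$. After this replacement, let $C'=\bigcup_i\{\langle e_i,\Pi x\rangle\ge t_i-\gamma\}$. Then

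$$C\setminus N\subset C'\subset N\cup\bigcup_i\{\langle e_i,x\rangle\ge t_i-2\gamma\}.$$

By (4), $\mu(C')\le\mu(C)+3\varepsilon/\rho$.

Regard $C'$ as a subset of $\mathbb R^d$, and adjoin the halfspace on which the first coordinate is at least $t_0$. The result is a union of at most $k+1$ halfspaces. Its Gaussian measure is at most $\mu(C)+4\varepsilon/\rho$, and its preimage under $\pi$ contains $C$. Taking preimages under $\pi$ increases the reference measure by at most $\mu(N)$. Therefore $\mathcal R(\pi^{-1}(\hat G))\le\mathcal R(C)+6\varepsilon$, and rescaling $\varepsilon$ finishes the proof. □
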